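# Rumor Source Detection on Regular Trees under Unknown and Uneven Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rumor spreads from an unknown source on an infinite regular tree of degree at least three, and at a late time $t$ only some of the infected nodes report. We ask how well the source can be found when every node has its own unknown reporting probability. We assume that willingness to report is independent of the spreading times, and that any path of $j$ nodes is entirely unwilling with probability at most $(1-p)^j$. For exponential spreading times and $pt\to\infty$, we give an estimator, using neither $t$ nor $p$, which agrees with the maximum likelihood estimator of the fully observed problem with probability tending to one. The condition $pt\to\infty$ is necessary for a label-independent estimator to match full observation over this whole class, which includes correlated reporting. For fixed $p$, a simpler estimator recovers the fully observed rumor center for any spreading time density.**

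## I. Introduction

A rumor starts at one node of a network and passes from neighbor to neighbor. Much later, some of the nodes which have heard it come forward, and we must name the source. Suppose that few reports come from one side of the network. The rumor may have arrived there late, which is evidence about the source. Or the nodes there may be less inclined to report, as when tests for a disease are scarcer in one district than in another. Can a single snapshot tell these explanations apart?

Shah and Zaman [1], [2] analyzed source detection in the *Susceptible-Infected (SI)* model when all infected nodes are seen. On a $d$-regular tree with exponential spreading times, the maximum likelihood estimate is the *rumor center*, and its detection probability tends to an explicit constant $\alpha_d$. Karamchandani and Franceschetti [3] let every node report independently with a common probability $p$. They applied rumor centrality to the *reported rumor subgraph*, the smallest subtree containing the reports, and showed that it comes within $\epsilon$ of $\alpha_d$ once $p$ exceeds a threshold depending on $\epsilon$.

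A common probability shrinks all parts of the infected tree by the same factor, so the ambiguity above does not arise. We allow the probabilities to be unknown and to vary arbitrarily between $p$ and $1$, and we also allow correlations. Our results are the following.

- For exponential spreading times, such sampling costs nothing asymptotically whenever $pt\to\infty$. In terms of the number $N$ of infected nodes, the condition is $p\gg 1/\log N$. The detection probability tends to exactly $\alpha_d$.
- For fixed $p>0$, a simpler estimator recovers the rumor center for every spreading time density, without knowing that density.
- For exponential times, we prove three converses. Over our class of sampling schemes, label-independent estimators need $pt\to\infty$. The estimator of [3] falls short of $\alpha_d$ in the worst case for every $p<1$. Finally, no label-independent estimator can guarantee $\alpha_d$ if reporting may depend on the infection times.

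The estimators rest on one observation. Every node between the source and a reporter is infected, so its silence reveals that it is unwilling to report. We therefore weight each reporter by the distance to its nearest reporting ancestor. These weights cancel the unknown reporting probabilities without estimating any of them.

The closest work on uneven sampling is in slotted time. Luo, Tay and Leng [4] allow node-dependent probabilities and show that a most likely infection path starts at a Jordan center of the reports. Zhu and Ying [5] allow very general sampling and show, under a growth condition, that this center is within bounded distance of the source with probability close to one. Neither determines the best detection probability, and we know of no earlier estimator attaining $\alpha_d$ under unknown uneven sampling. Other work uses time stamps [6], builds confidence sets from a complete snapshot [7], [8], or allows spurious edges [9].

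Our weights are in the spirit of Kac's return time formula [10] and of Horvitz–Thompson estimation [11]. The analysis uses the additive martingale of a branching random walk [12]. Our main lemma is related to its convergence along stopping lines [13], and to the limit theorem for the profile of binary search trees [14].

Section II sets up the problem. Sections III and IV treat exponential and general spreading times. Section V contains the converses, and Section VI concludes.

## II. Problem setup and notation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be the infinite $d$-regular tree, with $d\ge3$, and put $b=d-1$. Limits are taken as $t\to\infty$ unless stated otherwise, and "w.h.p." means with probability tending to one. The letter $C$ denotes constants which do not depend on $t$ or on the sampling scheme.

### A. Rumor Spread Model

The edges carry i.i.d. spreading times $\tau_e$ with a density on $(0,\infty)$. "Exponential" means exponential with mean one. Node $x$ is infected at time $S_x$, the sum of the spreading times on the path from the source $v^*$ to $x$. The infected set is $X_t=\{x:S_x\le t\}$.

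Let $\Gamma_\ell$ be a sum of $\ell$ independent spreading times, and write
$$F_\ell(s)=\mathbb P(\Gamma_\ell\le s),\qquad a_\ell(s)=b^\ell F_\ell(s),\qquad \Lambda(\theta)=\mathbb E e^{-\theta\tau_e}.$$
Define $\lambda>0$ by $b\Lambda(\lambda)=1$. In the exponential case $\lambda=b-1$.

For neighbors $u,v$, the *branch* $T_u^v$ is the component containing $u$ when the edge $(u,v)$ is deleted. We root it at $u$, so every node has $b$ children, and write $|x|$ for the depth of $x$. A branch may contain the source. For a branch $T$, let $N_T=|X_t\cap T|$, and let $n_T$ be the distance from $v^*$ to its root.

For $n\ge n_T$, let $\mathcal F_n$ be generated by the infection times at depths at most $n$ in $T$. Then $W_{T,n}=\sum_{|w|=n}e^{-\lambda S_w}$ is a martingale. It is bounded in $L^2$, because
$$\mathbb E\sum_{|w|=n}e^{-2\lambda S_w}\le C\big(b\Lambda(2\lambda)\big)^n\quad\text{and}\quad b\Lambda(2\lambda)<1. \tag{1}$$
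Call its limit $W_T$. This limit is the sum of the limits for the $b$ child branches. For branches not containing $v^*$, the probability $q=\mathbb P(W_T=0)$ therefore satisfies $q=q^b$ and $q<1$. Hence every $W_T$ is positive almost surely.

### B. Rumor Center under Complete Observation

Given weights $\omega_T$ on the branches, call $v$ a *center* if $\omega_{T_u^v}<\omega_{T_v^u}$ for every neighbor $u$. A center for the weights $N_T$ is the unique rumor center [1].

Call the weights *monotone* if $T'\subset T$ implies $\omega_{T'}\le\omega_T$. Monotone weights have at most one center. Indeed, if $v$ is a center and a path from $v$ to $z$ has first edge $(v,u)$ and last edge $(y,z)$, then
$$\omega_{T_z^y}\le\omega_{T_u^v}<\omega_{T_v^u}\le\omega_{T_y^z},$$
so $z$ is not a center.

**Proposition II.1.** *The weights $W_T$ almost surely have a center $v_\infty$. Let $\omega_T(t)$ be monotone weights such that $e^{-\lambda t}\omega_T(t)\to\beta W_T$ in probability for every branch $T$, where $\beta>0$ is constant. Then w.h.p. $v_\infty$ is their center.*

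*Proof.* Consider an edge $e$. The limit $W_T$ on the side away from $v^*$ is $e^{-\lambda\tau_e}$ times a positive function of the other spreading times. The limit on the other side does not involve $\tau_e$. So the two differ almost surely, and we direct $e$ toward the larger.

By (1), the sum of $W_T^2$ over all branches not containing $v^*$ has finite mean. The opposite branches have weights bounded below by the smallest of the $d$ weights $W_{T_u^{v^*}}$. Thus only finitely many edges point away from $v^*$, and following such edges from $v^*$ leads to a center.

For each fixed $n$, the weights $\omega(t)$ and $W$ w.h.p. direct all edges within distance $n$ of $v^*$ in the same way. Letting $n\to\infty$ finishes the proof. ■

The weights $N_T$ satisfy the hypothesis. This is classical, and is also the complete observation case of our proofs below. Let $T_1,\dots,T_d$ be the branches $T_u^{v^*}$, with limits $W_1,\dots,W_d$. For exponential times, the vector $(W_i/\sum_jW_j)_i$ is Dirichlet with all parameters $1/\lambda$ [8, Proposition 3.1], and by [2, Theorem 3.1],
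$$\mathbb P(v_\infty=v^*)=\alpha_d=d\,I_{1/2}\Big(\frac1{d-2},\frac{d-1}{d-2}\Big)-(d-1), \tag{2}$$
where $I$ is the regularized incomplete beta function.

An estimator maps nonempty finite sets of nodes to nodes. It may be randomized and may depend on $t$. An empty observation counts as an error. We call the estimator *label-independent* if it commutes in distribution with the automorphisms of $\mathcal G$. The next result is a quantitative form of the optimality of the rumor center.

**Proposition II.2.** *Let the spreading times be exponential, and apply a label-independent estimator $\hat v$ to $X_t$. Let $u$ be a neighbor of $v=v^*$. Let $L_u$ be the event that one of $T_u^v,T_v^u$ has strictly fewer infected nodes than the other and contains $\hat v$. Then, with $o(1)$ not depending on $\hat v$,*
$$\mathbb P(\hat v=v^*)\le\alpha_d+o(1)-\frac d2\,\mathbb E\Big[\Big|\frac{N_{T_u^v}}{N_{T_v^u}}-1\Big|;L_u\Big]. \tag{3}$$

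*Proof.* Let $P_v$ denote the law with source $v$. The probability $P_v(A)$ of $\{X_t=A\}$ is the rumor centrality of $v$ in $A$ times a function of $|A|$ and $t$. Hence $P_u(A)/P_v(A)=|A\cap T_u^v|/|A\cap T_v^u|$ [1]. By symmetry,
$$P_v(\hat v\ne v)=\frac d2\Big(P_v(\hat v\in T_u^v)+P_u(\hat v\in T_v^u)\Big).$$
The expression in parentheses equals
$$\sum_A\min\{P_u(A),P_v(A)\}+\sum_A|P_u(A)-P_v(A)|\;\mathbb P(L_u\mid A).$$
The second sum vanishes for the rumor center with ties broken at random, whose detection probability tends to $\alpha_d$. This gives (3). ■

### C. Gap Estimators under Uneven Sampling

A *sampling scheme* is a random set $M\subset\mathcal V$ of *willing* nodes, independent of the spreading times. Its law is unknown, and may depend on $t$ and $v^*$. We observe only the set of *reporters* $Y_t=X_t\cap M$.

Let $\mathcal M(p)$ be the class of schemes such that, for every $j$ and every path of $j$ nodes,
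$$\mathbb P(\text{the path contains no willing node})\le(1-p)^j. \tag{4}$$
This class contains every scheme in which the nodes are willing independently with arbitrary probabilities $p_x\in[p,1]$. The model of [3] is $p_x\equiv p$.

For a branch $T$ and a reporter $x\in T$, the *gap* $g_T(x)$ is the distance from $x$ to its nearest reporting proper ancestor in $T$. If there is none, put $g_T(x)=|x|+1$. The *gap estimator* is the center of the monotone weights
$$K_T=\sum_{x\in Y_t\cap T}g_T(x). \tag{5}$$
Thus a silent node is counted once for each reporter whose gap contains it, whereas the reported rumor subgraph counts it at most once.

When $p$ is small, gaps are long, and the levels within a gap should no longer count equally. For exponential times we put
$$\Phi_T(s)=\sum_{x\in Y_t\cap T}\ \sum_{j=0}^{g_T(x)-1}\frac{a_{|x|-j}(s)}{a_{|x|}(s)},\qquad \widehat N_T=\inf\{e^{\lambda s}:s>0,\ \Phi_T(s)\le e^{\lambda s}\}. \tag{6}$$
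The *calibrated gap estimator* is the center of the weights $\widehat N_T$.

If there is no center, either estimator returns a uniformly chosen reporter. Both estimators are label-independent, and neither uses $t$ or $p$.

## III. Exponential spreading times

**Theorem III.1.** *Let $\mathcal G$ be the infinite $d$-regular tree with $d\ge3$, and let the spreading times be exponential. Let $p=p(t)$ satisfy $pt\to\infty$. Then, uniformly over sampling schemes in $\mathcal M(p)$, we have $\widehat N_T/N_T\to1$ in probability for every fixed branch $T$. Moreover, the calibrated gap estimator w.h.p. equals the rumor center of $X_t$, and its detection probability tends to $\alpha_d$.*

Since $\mathcal M(p)$ contains $M=\mathcal V$, Proposition II.2 shows that no label-independent estimator has a better worst case limit.

*Proof.* We use Lemmas III.2 and III.3, which are proved below. With $r_i(s)=F_{i+1}(s)/F_i(s)$, the terms of (6) have the form
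$$\frac{a_\ell(s)}{a_{\ell+j}(s)}=\prod_{i=\ell}^{\ell+j-1}\frac1{b\,r_i(s)}.$$
By Lemma III.3(a), this is nonincreasing in $s$ and nondecreasing in $\ell$. Enlarging a branch can only increase depths and gaps. Hence $\Phi_T$ is continuous and nonincreasing in $s$, and the weights $\widehat N_T$ are monotone.

Fix $T$ and a real number $c$. We first find the limit of $e^{-\lambda t}\Phi_T(t+c)$.

*Step 1: a sum over levels.* Since $F_\ell(t)\le t^\ell/\ell!$, the expected number of infected nodes at distance $\ell$ from $v^*$ is at most $2(ebt/\ell)^\ell$. Taking $\ell=\lceil 3bt\rceil$ shows that
$$\text{w.h.p. every infected node is within distance }3bt\text{ of }v^*. \tag{7}$$
Also, w.h.p. all nodes of $T$ of depth at most $n_T$ are infected. On this event every ancestor of an infected node of $T$ is infected. The gap of a reporter is then determined by its nearest *willing* proper ancestor.

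Let $\Pi_\ell$ be the set of willing nodes of depth at least $\ell$ which have no willing proper ancestor of depth at least $\ell$. This set depends only on $M$. No member is an ancestor of another, so $\sum_{x\in\Pi_\ell}b^{-|x|}\le1$. Putting $\ell=|x|-j$ in (6), we have w.h.p.
$$\Phi_T(t+c)=\sum_{\ell\ge0}\ \sum_{x\in\Pi_\ell,\ |x|\le4bt}\mathbf 1\{x\in X_t\}\,\frac{a_\ell(t+c)}{a_{|x|}(t+c)}. \tag{8}$$

By Lemma III.3(a), the last ratio equals $a_\ell(t)/a_{|x|}(t)$ times a factor between $1$ and $(t/(t+c))^{|x|-\ell}$. This factor is bounded for $|x|\le4bt$, and is $1+o(1)$ when $|x|-\ell=o(t)$. For $|x|\le4bt$, the same lemma gives
$$\mathbb P(x\in X_t)\le F_{(|x|-n_T)^+}(t)\le CF_{|x|}(t).$$
Therefore, for $\ell\le|x|\le4bt$,
$$\mathbb P(x\in X_t)\,\frac{a_\ell(t+c)}{a_{|x|}(t+c)}\le C\,a_\ell(t)\,b^{-|x|}. \tag{9}$$

*Step 2: negligible terms.* Let $J=\lceil\max\{\sqrt{t/p},\,t^{2/3}\}\rceil$. Then $J/t\to0$, $pJ\to\infty$ and $J/\sqrt t\to\infty$. Call $\ell$ *central* if $|\ell-bt|\le J$. If $P$ is Poisson with mean $bt$, then
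$$e^{-\lambda t}a_\ell(t)=\sum_{k\ge0}b^{-k}\,\mathbb P(P=\ell+k).$$
By Chebyshev's inequality,
$$e^{-\lambda t}\sum_{\ell\text{ central}}a_\ell(t)\to\frac b\lambda,\qquad e^{-\lambda t}\sum_{\ell\text{ not central}}a_\ell(t)\to0. \tag{10}$$
Since $M$ is independent of $X_t$, (9) shows that the noncentral levels contribute $o(e^{\lambda t})$ to the mean of the right side of (8).

For central $\ell$, let $Q_\ell$ be the set of nodes of depth $\ell+J$ with no willing ancestor at depths $\ell,\dots,\ell+J-1$. By (4),
$$\mathbb E\sum_{x\in Q_\ell}b^{-|x|}\le(1-p)^J\to0. \tag{11}$$
The members of $\Pi_\ell$ of depth at least $\ell+J$ belong to $Q_\ell$ or descend from it. Their total mass $\sum b^{-|x|}$ is therefore at most that of $Q_\ell$. By (9)–(11), they too contribute $o(e^{\lambda t})$ in mean.

*Step 3: the main terms.* For central $\ell$, the set
$$\Pi_\ell'=\{x\in\Pi_\ell:|x|<\ell+J\}\cup Q_\ell$$
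is a *cutset*, meaning that it meets every infinite path descending from the root exactly once. Its depths lie in $I_t=\{k:|k-bt|\le2J\}$. For a set $A\subset T$, write
$$Z(A)=\sum_{x\in A}\frac{\mathbf 1\{x\in X_t\}}{a_{|x|}(t)}.$$
The remaining terms of (8) at level $\ell$ sum to
$$(1+o(1))\,a_\ell(t)\big(Z(\Pi'_\ell)-Z(Q_\ell)\big).$$

By (9) with $c=0$ and (11), $\mathbb EZ(Q_\ell)\to0$. Conditioning on $M$ and applying Lemmas III.2 and III.3(b) gives $\mathbb E|Z(\Pi_\ell')-W_T|\to0$. Both limits are uniform in $\ell$ and in the scheme. Together with (10), this proves
$$e^{-\lambda t}\Phi_T(t+c)\to\frac b\lambda W_T\quad\text{in probability, for every fixed }c. \tag{12}$$
When $M=\mathcal V$ we have $\Phi_T\equiv N_T$, so $e^{-\lambda t}N_T$ has the same limit.

*Step 4: removing the knowledge of $t$.* Given $\epsilon>0$, choose $c>0$ such that $e^{-\lambda c}<(b/\lambda)W_T<e^{\lambda c}$ with probability at least $1-\epsilon$. By (12), with probability at least $1-\epsilon-o(1)$, the functions $\Phi_T(s)$ and $e^{\lambda s}$ cross in $(t-c,t+c)$. In that case
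$$\Phi_T(t+c)\le\widehat N_T\le\Phi_T(t-c).$$
Using (12) again and letting $\epsilon\to0$, we get $e^{-\lambda t}\widehat N_T\to(b/\lambda)W_T$ in probability. The theorem now follows from $W_T>0$, Proposition II.1 and (2). ■

The next lemma says that all cutsets in a suitable range of depths give the same weighted count, however irregular they are. It applies to any spreading time density.

**Lemma III.2.** *Let $I_t$ be finite sets of integers with $\min I_t\to\infty$. Suppose that the following hold uniformly in $\ell\in I_t$.*

*(A1) For each fixed integer $n$ and real $s$, we have $F_{\ell-n}(t-s)/F_\ell(t)\to b^ne^{-\lambda s}$.*

*(A2) There are $\theta=\theta_{\ell,t}\to\lambda$ such that, for large $t$, all $j\ge0$ and all real $s$,*
$$F_\ell(t)\ge\frac{e^{\theta t}\Lambda(\theta)^\ell}{C\sqrt\ell},\qquad F_j(s)\le\frac{Ce^{\theta s}\Lambda(\theta)^j}{\sqrt{j+1}}.$$

*Then for each fixed branch $T$, we have $\mathbb E(Z(\Pi)-W_T)^2\to0$ uniformly over deterministic cutsets $\Pi$ of $T$ with depths in $I_t$.*

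*Proof.* Let $\Pi(w)$ be the part of $\Pi$ in the subtree of $w$. Then $\sum_{x\in\Pi(w)}b^{-|x|}\le b^{-|w|}$, with equality if $|w|\le\min I_t$. Fix $n\ge n_T$. For large $t$,
$$\mathbb E[Z(\Pi)\mid\mathcal F_n]=\sum_{|w|=n}\ \sum_{x\in\Pi(w)}b^{-|x|}\,\frac{F_{|x|-n}(t-S_w)}{F_{|x|}(t)}.$$
By (A1), this tends to $W_{T,n}$ uniformly in $\Pi$. The ratios are bounded by their values at $S_w=0$, so the convergence also holds in $L^2$.

It remains to bound the conditional variance. Let $x,y\in\Pi$ have last common ancestor $w$, of depth $k$. If $k<n$, their infections are independent given $\mathcal F_n$. If $k\ge n$, then, including in the case $x=y$,
$$\mathbb P(x,y\in X_t)=\mathbb E\big[F_{|x|-k}(t-S_w)\,F_{|y|-k}(t-S_w)\big].$$

Fix $\kappa$ with $b\Lambda(2\lambda)<\kappa<1$. The time $S_w$ is a sum of at least $k-n_T$ spreading times. So for $\ell\in I_t$, $k\le \ell$ and large $t$, (A2) gives
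$$\frac{\mathbb E\big[F_{\ell-k}(t-S_w)^2\big]}{F_\ell(t)^2}\le C\,\frac{\ell}{\ell-k+1}\Big(\frac{\Lambda(2\theta)}{\Lambda(\theta)^2}\Big)^k\le C(k+1)(b\kappa)^k.$$
Here we used $\ell\le(k+1)(\ell-k+1)$ and $\Lambda(\lambda)=1/b$.

By the Cauchy–Schwarz inequality, the same bound holds for $\mathbb P(x,y\in X_t)/(F_{|x|}(t)F_{|y|}(t))$. The sum of $b^{-|x|-|y|}$ over pairs whose last common ancestor has depth $k$ is at most $b^k\cdot b^{-2k}$. Hence
$$\mathbb E\operatorname{Var}(Z(\Pi)\mid\mathcal F_n)\le C\sum_{k\ge n}(k+1)\kappa^k,$$
with $C$ independent of $n$ and $\Pi$. Let $t\to\infty$ and then $n\to\infty$. ■

**Lemma III.3.** *Let the spreading times be exponential.*

*(a) For $s>0$, the ratio $r_\ell(s)=F_{\ell+1}(s)/F_\ell(s)$ decreases in $\ell$ and increases in $s$, while $r_\ell(s)/s$ decreases in $s$. Also $r_\ell(s)\ge s/(\ell+1+s)$.*

*(b) Conditions (A1) and (A2) hold if $\ell/t\to b$ uniformly on $I_t$.*

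*Proof.* We have
$$F_\ell(s)=e^{-s}\frac{s^\ell}{\ell!}\,H_\ell(s),\qquad H_\ell(s)=\sum_{i\ge0}\frac{s^i\,\ell!}{(\ell+i)!},\qquad r_\ell(s)=1-\frac1{H_\ell(s)}.$$
The sum $H_\ell(s)$ decreases in $\ell$, increases in $s$, and is at least $1+s/(\ell+1)$. Further, $r_\ell(s)/s=\mathbb E[(P+1)^{-1}\mid P\ge\ell]$ for $P$ Poisson with mean $s$. This conditional law increases with $s$ in likelihood ratio order. These facts prove (a).

If $\ell\to\infty$ and $\ell/s\to b$, then $H_\ell(s)\to b/(b-1)$. So the ratio in (A1) is
$$(1+o(1))\,e^s\Big(1-\frac st\Big)^{\ell-n}\frac{\ell!}{(\ell-n)!\,t^n}\to b^ne^{-(b-1)s}.$$

For (A2), take $\theta=\ell/t-1$, so that $\Lambda(\theta)=t/\ell$. The lower bound follows from $H_\ell\ge1$ and Stirling's formula. For $j\ge1$ and $s\ge0$,
$$F_j(s)=\Lambda(\theta)^j\int_0^se^{\theta y}f_j(y)\,dy,$$
where $f_j\le(1+\theta)/\sqrt j$ is the Gamma density with shape $j$ and rate $1+\theta$. This gives the upper bound, which is trivial if $j=0$ or $s<0$. ■

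## IV. General spreading times

When $p$ is fixed, as in [3], no calibration is needed and the spreading time distribution may be unknown.

**Theorem IV.1.** *Let $\mathcal G$ be the infinite $d$-regular tree with $d\ge3$, and let the spreading times have any density on $(0,\infty)$. Fix $p>0$. Then, uniformly over sampling schemes in $\mathcal M(p)$, we have $K_T/N_T\to1$ in probability for every fixed branch $T$. Moreover, the gap estimator w.h.p. equals the rumor center of $X_t$.*

*Proof.* Multiply the density of the spreading times by $be^{-\lambda\tau}$. This gives a probability law $\widetilde{\mathbb P}$ with finite mean $\mu$ and variance $\sigma^2\in(0,\infty)$, under which
$$a_\ell(s)=\widetilde{\mathbb E}[e^{\lambda\Gamma_\ell};\Gamma_\ell\le s].$$
Let $\varphi$ be the standard normal density. Stone's local limit theorem [15], for nonlattice laws of finite variance, states that for each $h>0$,
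$$\sup_y\Big|\sigma\sqrt\ell\;\widetilde{\mathbb P}\big(\Gamma_\ell\in(y-h,y]\big)-h\,\varphi\Big(\frac{y-\ell\mu}{\sigma\sqrt\ell}\Big)\Big|\to0\quad\text{as }\ell\to\infty.$$
Splitting $(-\infty,s]$ into intervals of length $h$, and then letting $h\to0$, gives
$$a_\ell(s)=\frac{e^{\lambda s}}{\lambda\sigma\sqrt\ell}\Big(\varphi\Big(\frac{s-\ell\mu}{\sigma\sqrt\ell}\Big)+o(1)\Big)\quad\text{as }\ell\to\infty,\text{ uniformly in }s. \tag{13}$$

Fix $D>0$ and an integer $J\ge1$. By (13) and the bound $a_j(s)\le e^{\lambda s}$, conditions (A1) and (A2) hold with $\theta=\lambda$ on $I_t=\{\ell:|\ell\mu-t|\le2D\sqrt t\}$.

Now call $\ell$ central if $|\ell\mu-t|\le D\sqrt t$. The key renewal theorem [16, Chapter XI], applied to the function $e^{-\lambda y}$ on $[0,\infty)$, gives
$$e^{-\lambda t}\sum_{\ell\ge0} a_\ell(t)\to\frac1{\lambda\mu}.$$
By (13), the central levels contribute $(1-\delta_D)/(\lambda\mu)$ to this limit, where $\delta_D\to0$ as $D\to\infty$.

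Define $\Pi_\ell$, $Q_\ell$ and $\Pi_\ell'$ as in the proof of Theorem III.1, using the present $J$. As there, $K_T=\sum_\ell|\Pi_\ell\cap X_t|$ w.h.p. A member of $\Pi_\ell$ of depth $\ell+j$ has $j$ consecutive unwilling ancestors. So by (4), the expected number of infected such members is at most
$$b^{n_T}(1-p)^j\,a_{(\ell+j-n_T)^+}(t).$$
The terms with $j\ge J$ thus have total mean at most $Ce^{\lambda t}(1-p)^J/p$. The terms with $j<J$ and $\ell$ noncentral have total mean at most $Ce^{\lambda t}(\delta_D+o(1))/p$. The bounded shifts of index here are harmless, since $a_\ell(t)=o(e^{\lambda t})$ uniformly on $I_t$.

For central $\ell$, (A1) gives
$$|\Pi'_\ell\cap X_t|=(1+o(1))\,a_\ell(t)Z(\Pi'_\ell),\qquad \mathbb E|Q_\ell\cap X_t|\le C(1-p)^Ja_\ell(t).$$
Applying Lemma III.2 conditionally on $M$, we obtain
$$\limsup_{t\to\infty}\ \mathbb E\Big|e^{-\lambda t}\sum_\ell|\Pi_\ell\cap X_t|-\frac{W_T}{\lambda\mu}\Big|\le\frac Cp\big(\delta_D+(1-p)^J\big),$$
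with $C$ independent of $D$ and $J$. Letting $D,J\to\infty$ shows that $e^{-\lambda t}K_T\to W_T/(\lambda\mu)$ in probability. The case $M=\mathcal V$ gives the same limit for $N_T$, and Proposition II.1 completes the proof. ■

## V. Converse results

In this section the spreading times are exponential. We begin with an elementary construction, using correlated silence, which shows that the condition of Theorem III.1 is sharp for the class $\mathcal M(p)$.

**Theorem V.1.** *For any $p=p(t)$ and any label-independent estimator,*
$$\inf_{\mathcal M(p)}\mathbb P(\hat v=v^*)\le\alpha_d\big(1-(1-p)^{6bt+1}\big)+o(1).$$
*Hence the best worst case detection probability of such estimators tends to $\alpha_d$ if and only if $pt\to\infty$. It tends to $0$ if $pt\to0$.*

*Proof.* Choose $\epsilon>0$ with $4\epsilon\log(2b)<1$. Since $\mathbb P(\Gamma_\ell>t)\le2^\ell e^{-t/2}$, a union bound shows that w.h.p. all nodes within distance $2\epsilon t$ of $v^*$ are infected. Let $z$ be a node at distance $\lfloor\sqrt t\rfloor$ from $v^*$, and let $B$ be the ball of radius $\epsilon t$ around $z$.

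With probability $\eta=(1-p)^{6bt+1}$, let $M$ consist of $B$ and all nodes farther than $3bt$ from $v^*$. Otherwise let $M=\mathcal V$. A path with no willing node has at most $6bt+1$ nodes, so (4) holds.

In the first case $Y_t=B$ w.h.p., by (7). On this input a label-independent estimator gives equal probability to all nodes at distance $\lfloor\sqrt t\rfloor$ from $z$, so it succeeds with probability $o(1)$. In the second case Proposition II.2 applies. This proves the bound, and the remaining claims follow from it and Theorem III.1. ■

For $c>0$, let $f(c)$ be the probability that each of $cW_1,W_2,\dots,W_d$ is less than the sum of the others. Then $f(1)=\alpha_d$, and $f(c)\to0$ as $c\to\infty$. Lemma V.4 below shows that $f(c)<\alpha_d$ for all $c\neq1$.

**Theorem V.2.** *Fix $0<p<1$. Let nodes be willing independently, with probability $1$ in $T_1$ and probability $p$ elsewhere. Then the detection probability of rumor centrality on the reported rumor subgraph has a limit strictly below $\alpha_d$. This limit tends to $0$ as $p\to0$.*

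*Proof.* We use a standard law of large numbers (cf. [17]) and include the argument. Consider a $b$-ary tree whose root is infected at time $0$ and whose nodes are willing with probability $p$. Let $h(s)$ be the probability that it contains a reporter at time $s$. Let $R(s)$ be the number of nodes whose subtree contains a reporter at that time.

The infection times of the nonroot nodes have intensity $be^{\lambda y}dy$, so
$$e^{-\lambda t}\,\mathbb ER(t)=e^{-\lambda t}h(t)+b\int_0^te^{-\lambda s}h(s)\,ds\to\frac{b}{\lambda}\rho,\qquad\rho=\int_0^\infty\lambda e^{-\lambda s}h(s)\,ds.$$
We have $0<\rho<1$, and $\rho\to0$ as $p\to0$ by dominated convergence. Also $\mathbb ER(s)^2\le Ce^{2\lambda s}$, because the number of infected nonroot nodes is negative binomial with parameters $b/\lambda$ and $e^{-\lambda s}$.

W.h.p. every $T_i$ contains a reporter, so $v^*$ lies in the reported rumor subgraph. For $i\ge2$ and given $\mathcal F_n$, the size of this subgraph in $T_i$ is then within $b^n$ of a sum of independent copies of $R(t-S_w)$, over $|w|=n$. After division by $e^{\lambda t}$, this sum has conditional mean tending to $\rho(b/\lambda)W_{T_i,n}$ and conditional variance at most $C\sum_{|w|=n}e^{-2\lambda S_w}$.

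By (1), the scaled size tends in probability to $\rho(b/\lambda)W_i$. In $T_1$ the limit is $(b/\lambda)W_1$. Hence the detection probability tends to $f(1/\rho)$, which proves both claims. ■

Finally, the independence between reporting and spreading cannot be dropped. Under *reporting with lag $s$*, a node of $T_1$ within distance $3bt$ of $v^*$ reports exactly when it was infected by time $t-s$. All other infected nodes report.

**Theorem V.3.** *For every $p<1$ there is $s>0$ such that, under reporting with lag $s$ and for large $t$, every node reports with probability at least $p$ given that it is infected. No label-independent estimator has detection probability tending to $\alpha_d$ under both complete reporting and reporting with lag $s$.*

*Proof.* By Lemma III.3(a), $F_\ell(y)/y^\ell=\prod_{i<\ell}(r_i(y)/y)$ is nonincreasing in $y$. So for $\ell\le3bt$,
$$F_\ell(t-s)/F_\ell(t)\ge(1-s/t)^{3bt}\to e^{-3bs}.$$
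This limit exceeds $p$ when $s$ is small.

Suppose that $\hat v$ attains $\alpha_d$ under complete reporting. The ratio in (3) converges in probability to a limit which almost surely differs from $1$. Hence $\mathbb P(L_u)\to0$ for each neighbor $u$ of $v^*$. So w.h.p. $\hat v$ lies on the heavier side of all $d$ edges at $v^*$. On that event, $\hat v=v^*$ exactly when $v^*$ is the rumor center.

By (7), the lagged observation w.h.p. equals the infected set $X_t'$ obtained by adding $s$ to the spreading time on the edge from $v^*$ into $T_1$. The law of $X_t'$ is at most $e^s$ times that of $X_t$. Thus on input $X_t'$ it is again true w.h.p. that $\hat v=v^*$ exactly when $v^*$ is the rumor center. The latter event has probability tending to $f(e^{-\lambda s})<\alpha_d$. ■

**Lemma V.4.** *For every $c\ne1$, we have $f(c)<f(1)$.*

*Proof.* Only ratios matter, so we may take the $W_i$ to be independent Gamma variables with shape $1/\lambda$. Put
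$$U=\frac{W_1}{\sum_{j\ge2}W_j},\qquad V=\frac{\max_{j\ge2}W_j}{\sum_{j\ge2}W_j}.$$
These are independent, and $f(c)=\mathbb P(2V-1<cU<1)$. The density of $\log U$ is $\psi(y)\propto e^{y/\lambda}(1+e^y)^{-d/\lambda}$, which is strictly log-concave.

On the event $V>1/2$, which has positive probability, let $\xi=\log(2V-1)<0$. Then
$$\frac1{\psi(-y)}\,\frac{d}{dy}f(e^y)=\mathbb E\Big[\frac{\psi(\xi-y)}{\psi(-y)};\,V>\tfrac12\Big]-1.$$
The right side strictly decreases in $y$, by strict log-concavity.

The probability that each $e^{y_i}W_i$ is less than the sum of the others is a differentiable symmetric function of $(y_1,\dots,y_d)$, unchanged by a common shift. Its partial derivatives at the origin therefore vanish. So the derivative of $f(e^y)$ is positive for $y<0$ and negative for $y>0$. ■

## VI. Conclusions and future work

On a regular tree, the gaps between reporters distinguish a region which reports little from one which was infected late, provided that reporting is independent of spreading. For exponential spreading times, the detection probability of complete observation is attained throughout $\mathcal M(p)$ when $pt\to\infty$, and label-independent estimators cannot attain it throughout that class otherwise.

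The converse uses correlations. We have not determined the threshold for independent reporting with unknown $p_x\ge p$, and it may be smaller than $1/t$. It also remains open whether $\alpha_d$ is attainable when each infected node reports independently with probability $p$ and an adversary who sees the infection adds further truthful reports. A third direction is to find suitable gap weights for irregular trees.
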